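\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-Rank Matrix Optimization Over a Random Affine Set:\\ An Exact Comparison Rule and Sharp Thresholds for $\alpha$-Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For least-squares approximation under a rank bound $r$ and $l$ affine constraints, an $\alpha$-stationary point with $\alpha\ge1$ is a global minimizer and can be found by convex optimization. We determine how many Gaussian constraints can be imposed before such a point ceases to exist. The tool is an exact comparison rule. For a finite coercive convex function, the minimizer over a random circular cone, if almost surely unique, has the same law as the minimizer over a random subspace of random codimension. Thus every property of the minimizer, including its exact rank, transfers from the cone to a subspace of codimension $l$ with a loss of at most $2\sqrt{\pi l}$ in probability. For homogeneous constraints we deduce a two-sided asymptotic criterion for bounded data matrices with $\sigma_r>\sigma_{r+1}$, in which $r$ may be proportional to the dimension. For $r=o(n)$ we obtain explicit thresholds in two models. In the second, a noisy copy of a feasible square matrix with $r$ unit singular values is given, and the threshold approaches the full dimension of the low-rank set as the noise tends to zero.
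\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}\tag{rank-MOA}
\min_{X\in\R^{m\times n}} f(X)\quad\text{s.t.}\quad \ip{A^i}{X}=b_i,\ i=1,\ldots,l,\quad \rank(X)\le r,
\end{equation}
where $m\ge n>r\ge1$ and $f$ is differentiable. We write $\cL$ for the affine set and $\R(r)$ for the set of matrices of rank at most $r$. The Lagrangian is $L(X,y)=f(X)+\sum_iy_i(\ip{A^i}{X}-b_i)$. Following Li, Xiu and Luo \cite{LXL}, we call a feasible $X$ \emph{$\alpha$-stationary} if
\[
X\in\Pi_{\R(r)}\big(X-\alpha\nabla_XL(X,y)\big)\quad\text{for some }y\in\R^l.
\]

In \cite{LXL} it is shown, under constraint qualifications, that a local minimizer is $\alpha$-stationary for all $\alpha$ below a bound depending on the point and its multiplier. The local theory is developed further in \cite{LL,YGY}. In the other direction, for convex $f$, \cite{LXL} proves that a stationary point of rank $r$ is optimal within a subspace determined by its own singular vectors. No general efficient global method can be expected, because feasibility alone is hard to decide \cite{Ma}.

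A large step changes the situation. For $f(X)=\frac12\|X-C\|^2$, a $1$-stationary point exists exactly when the Lagrangian duality gap is zero. It is then a global minimizer, and it solves the convex relaxation of Larsson and Olsson \cite{LO} and of Grussler, Rantzer and Giselsson \cite{GRG}. Their certificate of exactness is checked after the relaxation has been solved. Exactness results for related semidefinite relaxations assume data close to an easy instance, or a dominant spectral gap \cite{CAPT,TKLL}. This leaves a basic question about $\alpha$-stationarity: for a typical affine set, how many constraints does it tolerate?

Sharp thresholds under Gaussian constraints are known for exact recovery of a fixed point \cite{ALMT}. In our problem the minimizer is itself random. Gordon's inequality and the convex Gaussian min-max theorem \cite{Go,St,TOH,CG} compare optimal values, and through them locate a minimizer up to a small distance; see also \cite{MM}. That does not decide whether its rank is at most $r$, since an arbitrarily small perturbation can raise the rank.

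We remove this obstacle by an identity in law between minimizers (Theorem \ref{thm:comp}). Its ingredients are the classical Steiner and Crofton formulas for cones. The closest earlier result that we know is due to Amelunxen and B\"urgisser \cite{AB}, who express the law of the solution of a random conic linear program through curvature measures. Our identity holds for general convex objectives, and it compares the problem directly with a variant of Gordon's auxiliary problem. Its consequences for Gaussian $A^i$ are as follows.
\begin{itemize}
\item For strongly convex $f$ and large steps, the existence of an $\alpha$-stationary point reduces to a problem with one constraint (Theorem \ref{thm:red}).
\item For least squares with $b=0$ and $\alpha\ge1$, existence is decided asymptotically by three spectral functions of $C+\beta G$, where $G$ is Gaussian (Theorem \ref{thm:phase}). At every rank, a fixed relative spectral gap of $C$ allows order $rm$ constraints (Corollary \ref{cor:all}).
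\item For $r=o(n)$ the thresholds are explicit in two models (Theorems \ref{thm:lin} and \ref{thm:den}). For example, let $b=0$ and let $C$ be a square partial isometry of rank $r$. Then the duality gap vanishes below, and is positive above, $l=(6-4\sqrt2)\cdot2rn$, to leading order.
\end{itemize}

Section 2 proves the comparison rule. Section 3 turns it into existence and nonexistence results for $\alpha$-stationary points. Section 4 treats the two models, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\|X\|_{(r)}=(\sum_{j\le r}\sigma_j(X)^2)^{1/2}$, which is a norm. The set of nearest points of $\Omega$ is $\Pi_\Omega(\cdot)$. An event holds \emph{with overwhelming probability} if its probability is at least $1-e^{-cm}$ for some $c>0$ and all large $m$. Standard Gaussian concentration bounds, and the bounds on extreme singular values of Gaussian matrices, are used without further comment; see \cite{DS,Ve}.

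\section{Comparison Rule}

Let $d\ge2$, let $g$ be a standard Gaussian vector in $\R^d$, and let $S_k$ be a uniformly distributed subspace of codimension $k$, $0\le k\le d$. For $\zeta\in(0,1)$ consider the random circular cone
\[
\cC_\zeta=\{x\in\R^d:\ \ip{g}{x}\ge\sqrt\zeta\,\|g\|\,\|x\|\}.
\]
Put $B_j=\Prob(g_1^2+\cdots+g_j^2\ge\zeta\|g\|^2)$ for $0\le j\le d$, so that $B_0=0$ and $B_d=1$. Set $B_{-1}=0$, $B_{d+1}=1$ and
\[
w_k=\tfrac12(B_{k+1}-B_{k-1}),\qquad 0\le k\le d .
\]
These weights are positive, and their sum is $1$.

We recall two facts from conic integral geometry \cite{ALMT,MT}. Let $K$ be a closed convex cone that is not a subspace, with conic intrinsic volumes $v_0,\ldots,v_d$, and put $v_j=0$ for $j>d$. The Steiner and Crofton formulas state that
\begin{equation}\label{SC}
\Prob\big(\|\Pi_K(g)\|^2\ge\zeta\|g\|^2\big)=\sum_{j=0}^dv_jB_j,\qquad
\Prob\big(K\cap S_k\ne\{0\}\big)=2\sum_{i\ge0}v_{k+1+2i}.
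\end{equation}

\begin{lemma}\label{lem:w}
If $1\le l<d$ and $\zeta=l/d$, then $w_l\ge1/(2\sqrt{\pi l})$.
\end{lemma}

\begin{proof}
Put $p=l/2$ and $q=(d-l)/2$. Integration by parts in the beta integral gives
\[
w_l=\frac{\Gamma(p+q)}{2\,\Gamma(p+\frac12)\Gamma(q+\frac12)}\,\zeta^{p-1/2}(1-\zeta)^{q-1/2}.
\]
The Stirling bounds $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ and $\Gamma(x+\frac12)\le\sqrt{2\pi}\,x^xe^{-x}$ yield
\[
w_l\ge\frac12\Big(\frac{p+q}{2\pi pq}\Big)^{1/2}=\frac1{2\sqrt{\pi l(1-l/d)}}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hit}
If $Q\subset\R^d$ is compact and convex and $0\notin Q$, then
\[
\Prob(Q\cap\cC_\zeta\ne\emptyset)=\sum_{k=0}^dw_k\,\Prob(Q\cap S_k\ne\emptyset).
\]
\end{lemma}

\begin{proof}
We may assume $Q\neq\emptyset$. Its conic hull $K$ is closed, convex and not a subspace. The maximum of $\ip gx$ over unit vectors $x\in K$ equals $\|\Pi_K(g)\|$ whenever either number is positive. Hence the left side is $\sum_jv_jB_j$ by \eqref{SC}. Again by \eqref{SC}, the coefficient of $v_j$ on the right side is the sum of $B_{k+1}-B_{k-1}$ over the nonnegative $k=j-1,j-3,\ldots$. This sum telescopes to $B_j$.
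\end{proof}

We now pass from hitting probabilities to minimizers. As in the usual derivation of surface area measures from volume, we take a first variation of the global formula.

\begin{theorem}\label{thm:comp}
Let $\Phi:\R^d\to\R$ be convex and coercive. Suppose that its minimizer $\hat x$ over $\cC_\zeta$ is almost surely unique. Then, for every $k$, its minimizer $x_k$ over $S_k$ is almost surely unique, and
\begin{equation}\label{mix}
\Prob(\hat x\in\Omega)=\sum_{k=0}^dw_k\,\Prob(x_k\in\Omega)\qquad\text{for every Borel set }\Omega\subseteq\R^d .
\end{equation}
In particular, if $1\le l<d$ and $\zeta=l/d$, then
\begin{equation}\label{dom}
\Prob(x_l\in\Omega)\le2\sqrt{\pi l}\;\Prob(\hat x\in\Omega).
\end{equation}
\end{theorem}

\begin{proof}
Normalize $\Phi(0)=0$. The set $Q_0=\{\Phi\le0\}$ is compact and convex. For each closed convex cone $S$, it contains the set $\mathrm{Sol}(S)$ of minimizers of $\Phi$ over $S$. Let $\psi:\R^d\to\R$ be convex with $\psi(0)=0$, and define
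\[
V_\varepsilon(S)=\min_{x\in S\cap Q_0}\big(\Phi(x)+\varepsilon\psi(x)\big)\le0,\qquad\varepsilon\ge0 .
\]
For $t<0$, we have $V_\varepsilon(S)\le t$ exactly when $S$ meets $\{x\in Q_0:\Phi(x)+\varepsilon\psi(x)\le t\}$. This set is compact and convex and does not contain $0$. Applying Lemma \ref{lem:hit} and integrating over $t<0$, we get
\begin{equation}\label{val}
\E V_\varepsilon(\cC_\zeta)=\sum_kw_k\,\E V_\varepsilon(S_k).
\end{equation}
If $z_\varepsilon$ attains $V_\varepsilon(S)$, then
\[
\psi(z_\varepsilon)\le\frac{V_\varepsilon(S)-V_0(S)}{\varepsilon}\le\min_{\mathrm{Sol}(S)}\psi .
\]
Every cluster point of $z_\varepsilon$ as $\varepsilon\downarrow0$ lies in $\mathrm{Sol}(S)$. So the quotient converges to the right side, and it is bounded by $\max_{Q_0}|\psi|$. By \eqref{val} and dominated convergence,
\begin{equation}\label{var}
\E\min_{\mathrm{Sol}(\cC_\zeta)}\psi=\sum_kw_k\,\E\min_{\mathrm{Sol}(S_k)}\psi .
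\end{equation}
Since $\sum_kw_k=1$, this holds without the normalization $\psi(0)=0$.

Add the two instances of \eqref{var} with $\psi(x)=\pm\ip ax$. The result says that the expected width of $\mathrm{Sol}(\cC_\zeta)$ in direction $a$ is the $w$-average of the expected widths of the sets $\mathrm{Sol}(S_k)$. The former is zero and all weights are positive. Letting $a$ run through a basis, we see that each $\mathrm{Sol}(S_k)$ is almost surely a point.

Finally take $\psi(x)=e^{\ip ax}$ in \eqref{var}. The two sides of \eqref{mix} are then compactly supported measures with the same Laplace transform, so they are equal. Dropping the terms with $k\ne l$ and using Lemma \ref{lem:w} gives \eqref{dom}.
\end{proof}

Apart from uniqueness, the theorem needs no curvature or smoothness of $\Phi$, and it needs no regularity of $\Omega$. An event that is exponentially unlikely for $\hat x$ is therefore exponentially unlikely for $x_l$ whenever $l$ grows polynomially.

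\section{Optimality Conditions}

We first express $\alpha$-stationarity as a rank condition on a convex program. By the Eckart--Young theorem,
\begin{equation}\label{EY}
\tfrac12\|M\|_{(r)}^2=\max_{Y\in\R(r)}\big(\ip MY-\tfrac12\|Y\|^2\big),
\end{equation}
and the set of maximizers is $\Pi_{\R(r)}(M)$. Moreover, for $X\in\R(r)$,
\begin{equation}\label{proj}
X\in\Pi_{\R(r)}(X+N)\iff X^\top N=0,\quad NX^\top=0,\quad\|N\|_2\le\sigma_r(X).
\end{equation}
Let $h$ be the convex conjugate of $\frac12\|\cdot\|_{(r)}^2$. It is finite and homogeneous of degree two. We have $h\ge\frac12\|\cdot\|^2$, with equality on $\R(r)$ by \eqref{EY}. The equality case of Fenchel's inequality shows that, for $X\in\R(r)$,
\begin{equation}\label{sub}
M\in\partial h(X)\iff X\in\Pi_{\R(r)}(M).
\end{equation}
Define
\[
\Phi_\alpha=f+\alpha^{-1}\big(h-\tfrac12\|\cdot\|^2\big).
\]
The next proposition restates the relaxation of \cite{LO,GRG} in terms of $\alpha$-stationary points.

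\begin{proposition}\label{prop:cvx}
Let $f$ be $\mu$-strongly convex, $\alpha\ge1/\mu$ and $\cL\ne\emptyset$. Then $\Phi_\alpha$ is convex and coercive, and it is strictly convex if $\alpha>1/\mu$. The $\alpha$-stationary points are exactly the minimizers of $\Phi_\alpha$ over $\cL$ that have rank at most $r$. If there is one, they are exactly the global minimizers of the \ref{P}. For $f=\frac12\|\cdot-C\|^2$, a $1$-stationary point exists if and only if the optimal value equals $\sup_y\min_{X\in\R(r)}L(X,y)$.
\end{proposition}

\begin{proof}
The function $f-\frac1{2\alpha}\|\cdot\|^2$ is convex, strictly so if $\alpha>1/\mu$. Also $\Phi_\alpha\ge f$, with equality on $\R(r)$. A point $X\in\cL$ minimizes $\Phi_\alpha$ over $\cL$ if and only if $X-\alpha\nabla_XL(X,y)\in\partial h(X)$ for some $y$. For $X\in\R(r)$, this is $\alpha$-stationarity by \eqref{sub}. If such a point exists, the two problems have the same value, and the claim on global minimizers follows.

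In the least-squares case, \eqref{EY} shows that $\min_{X\in\R(r)}L(X,y)$ is the dual function of the convex problem $\min_\cL\Phi_1$. That problem has no duality gap. Its value equals $\min_{\cL\cap\R(r)}\Phi_1$ exactly when one of its minimizers lies in $\R(r)$.
\end{proof}

From now on, $A^1,\ldots,A^l$ have independent standard Gaussian entries, $1\le l<mn$, and $b_i=\ip{A^i}{X_0}$ for a given matrix $X_0$. Thus $\cL-X_0$ is a uniform subspace of codimension $l$. Let $G\in\R^{m\times n}$ have independent $N(0,1/m)$ entries, and put $\nu=\sqrt{l/(mn)}\,\|G\|$. The \emph{auxiliary problem} is
\begin{equation}\label{aux}
\min\ \Phi_\alpha(X)\quad\text{s.t.}\quad\ip G{X-X_0}\ge\nu\|X-X_0\| .
\end{equation}

\begin{theorem}\label{thm:red}
Let $f$ be $\mu$-strongly convex and $\alpha\ge1/\mu$. Suppose that \eqref{aux} has an almost surely unique solution $\hat X$, which is automatic for $\alpha>1/\mu$. Then
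\begin{align*}
\Prob(\text{there is no $\alpha$-stationary point})&\le2\sqrt{\pi l}\;\Prob(\rank\hat X>r),\\
\Prob(\text{there is an $\alpha$-stationary point in }\Omega)&\le2\sqrt{\pi l}\;\Prob(\hat X\in\Omega\cap\R(r))
\end{align*}
for every Borel set $\Omega$. Almost surely, an $\alpha$-stationary point is the unique global minimizer of the \ref{P} if it exists.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:comp} to $x\mapsto\Phi_\alpha(X_0+x)$ with $d=mn$ and $\zeta=l/d$. Then use Proposition \ref{prop:cvx}.
\end{proof}

For the rest of the paper, $f(X)=\frac12\|X-C\|^2$ and $\alpha\ge1$. A low-rank solution of \eqref{aux} is then a truncated singular value decomposition that depends on two scalars.

\begin{lemma}\label{lem:kkt}
Let $X\in\R(r)$ and $D=X-X_0\ne0$. Then $X$ solves \eqref{aux} if and only if there are $u\in[0,1)$ and $t\ge0$ such that, with $W=(1-u)C+uX_0+tG$,
\begin{gather}
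X\in\Pi_{\R(r)}(W),\qquad(1-u)\,\sigma_r(W)\ge\alpha\,\sigma_{r+1}(W),\label{k1}\\
u\|D\|=t\nu,\qquad\ip GD\ge\nu\|D\|\ \text{ with equality if }t>0.\label{k2}
\end{gather}
\end{lemma}

\begin{proof}
The point $X_0+G$ is strictly feasible, since $\nu<\|G\|$. So a feasible $X$ is optimal if and only if $\beta G-\kappa D\in\partial\Phi_\alpha(X)$ for some $\beta\ge0$ satisfying complementarity, where $\kappa=\beta\nu/\|D\|$. Put $u=\kappa/(1+\kappa)$ and $t=\beta/(1+\kappa)$. Feasibility, complementarity and the definition of $\kappa$ become \eqref{k2}. The inclusion becomes
\[
X+\frac{\alpha}{1-u}(W-X)\in\partial h(X).
\]
Since $\alpha/(1-u)\ge1$, this is equivalent to \eqref{k1} by \eqref{sub} and \eqref{proj}.
\end{proof}

For homogeneous constraints one scalar suffices. Put $\varphi(\beta)=\|C+\beta G\|_{(r)}$, a convex function of $\beta$.

\begin{lemma}\label{lem:lin}
Let $X_0=0$ and $\sigma_r(C)>\sigma_{r+1}(C)$. Then \eqref{aux} has a unique solution $\hat X$. Consider the inequality
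\begin{equation}\label{crit}
\big(\varphi(\beta)-\beta\nu\big)\,\sigma_r(C+\beta G)\ge\alpha\,\varphi(\beta)\,\sigma_{r+1}(C+\beta G).
\end{equation}
\begin{itemize}
\item[(i)] If $1\le\rank\hat X\le r$, then some minimizer $\beta$ of $\varphi(\beta)-\beta\nu$ on $[0,\infty)$ satisfies $\varphi(\beta)>0$ and \eqref{crit}.
\item[(ii)] If some minimizer satisfies \eqref{crit} strictly, then $\rank\hat X\le r$.
\end{itemize}
\end{lemma}

\begin{proof}
Uniqueness needs proof only for $\alpha=1$. By the gap assumption, $\Phi_1$ has exactly one unconstrained minimizer. If that point is infeasible, the solution set is a convex subset of the boundary of a circular cone. It therefore lies on a ray from $0$, and $\Phi_1$ is strictly convex on every such ray.

In Lemma \ref{lem:kkt} write $t=(1-u)\beta$, so that $W=(1-u)(C+\beta G)$ and $\|X\|=(1-u)\varphi(\beta)$. The equation in \eqref{k2} becomes $u=\beta\nu/\varphi(\beta)$. The inequality in \eqref{k1} then becomes \eqref{crit}. The number $\ip GX/\|X\|$ is a subgradient of $\varphi$ at $\beta$. So the rest of \eqref{k2} implies that $\beta$ minimizes $\varphi(\beta)-\beta\nu$. This proves (i).

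If \eqref{crit} is strict, then $\varphi(\beta)>\beta\nu$ and $\sigma_r(C+\beta G)>\sigma_{r+1}(C+\beta G)$. Hence $\varphi$ is differentiable at $\beta$, and the steps above can be reversed. This proves (ii).
\end{proof}

We next consider a sequence of problems with $m\to\infty$, and suppress the index.

\begin{assumption}\label{ass}
We have $b=0$, $\sigma_r(C)>\sigma_{r+1}(C)$, $\sup\|C\|_2<\infty$, $\limsup r/m<1$ and $l/(rm)\to\lambda\in(0,\infty)$. For every $\beta\ge0$ the following limits exist:
\begin{gather*}
\Psi(\beta)=\lim r^{-1/2}\,\E\|C+\beta G\|_{(r)},\\
s_+(\beta)=\lim\E\,\sigma_r(C+\beta G),\qquad s_-(\beta)=\lim\E\,\sigma_{r+1}(C+\beta G).
\end{gather*}
\end{assumption}

The three functions under the limits are uniformly Lipschitz in $\beta$, so the limits always exist along a subsequence. Let $\mathcal B$ be the set of minimizers of the convex function $\Psi(\beta)-\beta\sqrt\lambda$ on $[0,\infty)$. For given $\Psi$, it has at most one element except for countably many $\lambda$. Put
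\[
\Delta_\alpha(\beta)=\big(\Psi(\beta)-\beta\sqrt\lambda\big)s_+(\beta)-\alpha\,\Psi(\beta)s_-(\beta).
\]

\begin{theorem}\label{thm:phase}
Let Assumption \ref{ass} hold and let $\alpha\ge1$.
\begin{itemize}
\item[(i)] If $\mathcal B\ne\emptyset$ and $\Delta_\alpha>0$ on $\mathcal B$, then with overwhelming probability the \ref{P} has a unique global minimizer, and it is $\alpha$-stationary.
\item[(ii)] If $\mathcal B=\emptyset$ or $\Delta_\alpha<0$ on $\mathcal B$, then with overwhelming probability there is no $\alpha$-stationary point.
\end{itemize}
\end{theorem}

\begin{proof}
The matrix $0$ is $\alpha$-stationary only if $C\in\operatorname{span}\{A^i\}$, which has probability zero. Also $2\sqrt{\pi l}\le4m$. By Theorem \ref{thm:red}, it suffices to prove, with overwhelming probability, that $\hat X\in\R(r)$ in case (i) and that $\hat X\notin\R(r)\setminus\{0\}$ in case (ii).

Let $K=\sup\|C\|_2$. There is $c_0>0$ such that $\|G\|_2\le3$ and $\sigma_{r+1}(G)\ge c_0$ with overwhelming probability. For the second bound, consider the first $r+1$ columns of $G$ and use $\limsup r/m<1$. We work on this event.

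Let $\beta$ be as in Lemma \ref{lem:lin}(i). Then $\varphi(\beta)-\beta\nu\le\varphi(0)\le K\sqrt r$ and $\sigma_r(C+\beta G)\le\varphi(\beta)/\sqrt r$. So \eqref{crit} gives
\[
c_0\beta-K\le\sigma_{r+1}(C+\beta G)\le K,\qquad\text{hence}\quad\beta\le\bar\beta:=2K/c_0 .
\]
The same argument applies to the limit functions. Thus $\beta\le\bar\beta$ for every $\beta\in\mathcal B$ with $\Delta_\alpha(\beta)>0$.

The quantities $r^{-1/2}\varphi(\beta)$, $\sigma_r(C+\beta G)$ and $\sigma_{r+1}(C+\beta G)$ are $3$-Lipschitz in $\beta$ and $\beta$-Lipschitz in $G$. Fix $\varepsilon>0$. By Gaussian concentration on a finite grid, they are within $\varepsilon$ of $\Psi$, $s_+$ and $s_-$ on all of $[0,\bar\beta+1]$ with overwhelming probability. Likewise $|r^{-1/2}\nu-\sqrt\lambda|\le\varepsilon$. It is therefore enough to show that the conclusion eventually holds along every sequence of samples for which $m\to\infty$ and these errors tend to zero. Indeed, it then holds for some fixed $\varepsilon$ and all large $m$.

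Take such a sequence. In case (i), $\mathcal B\subseteq[0,\bar\beta]$, and the minimizers of $\varphi(\beta)-\beta\nu$ on $[0,\bar\beta+1]$ accumulate only in $\mathcal B$. By convexity they are eventually minimizers on $[0,\infty)$. They eventually satisfy \eqref{crit} strictly, so Lemma \ref{lem:lin}(ii) applies.

In case (ii), suppose that $1\le\rank\hat X\le r$ infinitely often. The numbers $\beta$ from Lemma \ref{lem:lin}(i) have a cluster point in $[0,\bar\beta]$. This point lies in $\mathcal B$ and satisfies $\Delta_\alpha\ge0$, a contradiction.
\end{proof}

The next result is not asymptotic. It shows that at every rank the number of admissible constraints is of the order of $\dim\R(r)=r(m+n-r)$, provided that the relative gap is fixed.

\begin{corollary}\label{cor:all}
Let $b=0$, $\delta=(\sigma_r(C)-\sigma_{r+1}(C))/\sigma_1(C)>0$ and $c=2^{-14}$. If $1\le l\le c\,\delta^2rm$, then a $1$-stationary point exists with probability at least $1-15\sqrt l\,e^{-c\delta^2m}$.
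\end{corollary}

\begin{proof}
Scale so that $\sigma_1(C)=1$, and put $x=\delta\sqrt r/64$ and $\varphi_0=\varphi(0)\le\sqrt r$. Let $V$ consist of the first $r$ right singular vectors of $C$. Outside an event of probability $4e^{-c\delta^2m}$,
\[
\|G\|_2\le3,\quad\|G\|\le2\sqrt n,\quad\|GV\|^2\ge r/2,\quad\ip{GV}{CV}\ge-x\varphi_0 .
\]
Then $\nu\le x$, and for $\beta\ge0$,
\[
\varphi(\beta)^2\ge\|(C+\beta G)V\|^2\ge\varphi_0^2-2\beta x\varphi_0+\beta^2r/2\ge\varphi_0^2/4 .
\]
Hence $\varphi(\beta)-\beta\nu$ has a minimizer $\beta$. It satisfies $\varphi(\beta)\le\varphi_0+\beta x$, which forces $\beta\le9x\varphi_0/r$. Consequently $\beta\|G\|_2\le27\delta/64$ and $\beta\nu/\varphi(\beta)\le\delta/64$. By Weyl's inequality,
\[
\Big(1-\frac{\beta\nu}{\varphi(\beta)}\Big)\sigma_r(C+\beta G)\ge\sigma_r(C)-\frac{28\delta}{64}>\sigma_{r+1}(C)+\frac{27\delta}{64}\ge\sigma_{r+1}(C+\beta G).
\]
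Now apply Lemma \ref{lem:lin}(ii) and Theorem \ref{thm:red}.
\end{proof}

\section{Applications}

In this section $n/m\to\eta\in(0,1]$ and $r=o(n)$. For $\theta,\beta\ge0$ define
\[
\varrho(\theta,\beta)=\begin{cases}\theta^{-1}\sqrt{(\theta^2+\beta^2)(\theta^2+\eta\beta^2)},&\theta>\eta^{1/4}\beta,\\ (1+\sqrt\eta)\,\beta,&\theta\le\eta^{1/4}\beta.\end{cases}
\]
For fixed $r$, the following lemma is a theorem of Benaych-Georges and Nadakuditi \cite{BN}. We include the standard argument that extends it to $r=o(n)$.

\begin{lemma}\label{lem:spike}
Let $Y$ have rank at most $r$ and bounded spectral norm, and fix $\beta\ge0$. Then, in probability,
\[
\max_{j\le r}\big|\sigma_j(Y+\beta G)-\varrho(\sigma_j(Y),\beta)\big|\to0,\qquad\sigma_{r+1}(Y+\beta G)\to(1+\sqrt\eta)\beta .
\]
\end{lemma}

\begin{proof}
We may take $\beta=1$, and assume that $Y$ vanishes outside a diagonal $r\times r$ block $\Theta$ with entries $\theta_j=\sigma_j(Y)$. Partition $G$ accordingly, and put $H=G_{22}$ and $W=Y+G$. Both $\sigma_{r+1}(H)$ and $\|G\|_2$ tend to $1+\sqrt\eta$, by the Marchenko--Pastur law and the norm bound for Gaussian matrices. Since $\sigma_{r+1}(W)$ lies between them, the second claim follows.

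Fix $z>1+\sqrt\eta$. The number of singular values of $W$ above $z$ is the number of positive eigenvalues of $\left(\begin{smallmatrix}-zI&W\\W^\top&-zI\end{smallmatrix}\right)$. With probability tending to one, the principal block belonging to $H$ is negative definite. Its Schur complement has diagonal blocks
\[
-zI+zG_{12}(z^2-H^\top H)^{-1}G_{12}^\top,\qquad-zI+zG_{21}^\top(z^2-HH^\top)^{-1}G_{21},
\]
and off-diagonal block $\Theta+G_{11}+G_{12}H^\top(z^2-HH^\top)^{-1}G_{21}$. Condition on $H$ and apply the Hanson--Wright inequality on a net of size $e^{O(r)}$. Up to $o(1)$ in spectral norm, these blocks are $-p_1I$, $-p_2I$ and $\Theta$. Here $p_1,p_2>0$ are given by the Marchenko--Pastur law and depend only on $z$ and $\eta$.

The limiting matrix has one positive eigenvalue for each $\theta_j>\sqrt{p_1p_2}$. This cutoff does not depend on $r$, so the case $r=1$ identifies it as the solution of $\varrho(\theta,1)=z$. Letting $z$ run through a fine finite grid proves the first claim.
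\end{proof}

\noindent{\bf Approximation in a random subspace.}
Let $b=0$, and let $C$ have rank $r$ and bounded spectral norm. Assume that $\sigma_r(C)\to\theta_*>0$, and that the empirical distribution of its nonzero singular values converges weakly to a measure $\omega$. Put $p=\int\theta^2d\omega$, $q=\int\theta^{-2}d\omega$ and $\beta_0=\eta^{-1/4}\theta_*$. For $0<\beta\le\beta_0$ define
\[
\Psi(\beta)=\sqrt{p+(1+\eta)\beta^2+\eta q\beta^4},\qquad a(\beta)=\frac{p-\eta q\beta^4}{\Psi(\beta)^2}\cdot\frac{\varrho(\theta_*,\beta)}{(1+\sqrt\eta)\beta}.
\]
Both factors of $a$ are nonnegative and strictly decreasing. Moreover $a(0+)=\infty$ and $a(\beta_0)<1$. So for each $\alpha\ge1$ there is a unique $\beta_\alpha\in(0,\beta_0)$ with $a(\beta_\alpha)=\alpha$.

\begin{theorem}\label{thm:lin}
In this model let $l/(r(m+n))\to\gamma\in(0,\infty)$, $\alpha\ge1$ and $\gamma_\alpha=\Psi'(\beta_\alpha)^2/(1+\eta)$. With overwhelming probability, an $\alpha$-stationary point exists if $\gamma<\gamma_\alpha$, and none exists if $\gamma>\gamma_\alpha$. If $\eta=1$ and the nonzero singular values of $C$ are equal, then
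\[
\gamma_\alpha=2\big(\sqrt{1+\alpha^2}-\alpha\big)^2,\qquad\gamma_1=6-4\sqrt2 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:spike} and Gaussian concentration, Assumption \ref{ass} holds with
\[
\lambda=(1+\eta)\gamma,\quad\Psi(\beta)^2=\int\varrho(\theta,\beta)^2d\omega,\quad s_+=\varrho(\theta_*,\beta),\quad s_-=(1+\sqrt\eta)\beta .
\]
On $[0,\beta_0]$ this $\Psi$ is the function defined above. It is strictly convex there, and $\Psi'(0)=0$.

If $\beta\in\mathcal B$ and $\beta<\beta_0$, then $\Psi'(\beta)=\sqrt\lambda$. Since $1-\beta\Psi'/\Psi=(p-\eta q\beta^4)/\Psi^2$, the sign of $\Delta_\alpha(\beta)$ is that of $a(\beta)-\alpha$. If $\beta\ge\beta_0$, then $s_+=s_->0$, and so $\Delta_\alpha(\beta)<0$.

For $\gamma<\gamma_\alpha$, the set $\mathcal B$ is a single point of $(0,\beta_\alpha)$. For $\gamma>\gamma_\alpha$, it is contained in $(\beta_\alpha,\infty)$. Theorem \ref{thm:phase} gives both assertions. In the special case, scale so that $\theta_*=1$. Then $\Psi=1+\beta^2$ and $a=(1-\beta^2)/(2\beta)$, which gives the formula.
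\end{proof}

\noindent{\bf Denoising with exact linear measurements.}
Let $m=n$, and let $X_0$ have rank $r$ with all nonzero singular values equal to $1$. We know $b_i=\ip{A^i}{X_0}$ exactly, and we observe $C=X_0+\tau Z$. Here $\tau>0$, and $Z$ has independent $N(0,1/n)$ entries and is independent of the $A^i$. The \ref{P} then defines the maximum likelihood estimator among the matrices of rank at most $r$ that fit the measurements. For $\gamma\in(0,1)$ and $\alpha\ge1$ put
\[
\Sigma_\gamma(s)=\frac{s^2\big[(1+s^2)^2-\gamma(1+\frac32s^2)\big]}{(1+s^2-\gamma)^2},\qquad s_\alpha=\alpha-\sqrt{\alpha^2-1+\gamma}.
\]
With $x=s^2$ and $\bar\gamma=1-\gamma$, differentiation gives
\begin{equation}\label{mono}
\frac{d\Sigma_\gamma}{dx}=\frac{\bar\gamma^2+3\bar\gamma^2x+3\bar\gamma x^2+x^3}{(x+\bar\gamma)^3}>0 .
\end{equation}

\begin{theorem}\label{thm:den}
In this model let $l/(2rn)\to\gamma\in(0,1)$ and $\alpha\ge1$. With overwhelming probability, an $\alpha$-stationary point exists if $\tau^2<\Sigma_\gamma(s_\alpha)$, and none exists if $\tau^2>\Sigma_\gamma(s_\alpha)$. In particular, the boundary between zero and positive duality gap is
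\begin{equation}\label{curve}
\tau^2=\tfrac18\,s\,(4-s+6s^2-s^3),\qquad s=1-\sqrt\gamma .
\end{equation}
\end{theorem}

\begin{proof}
For $\alpha=1$ and fixed $G$, the minimum of $h-\ip C\cdot$ over the feasible set of \eqref{aux} is a finite concave function of $C$. The negative of each minimizer is a supergradient, so the minimizer is unique for almost every $C$. By Fubini's theorem we may apply Theorem \ref{thm:red} conditionally on $Z$. It remains to study $\rank\hat X$ for independent $Z$ and $G$.

\emph{Step 1: Limits.} Let $T$ be the tangent space to the rank-$r$ matrices at $X_0$, of dimension $r(2n-r)$, and let $P_T$ be the orthogonal projector onto it. The matrix $pZ+tG$ has the law of $sG$, where $s=(p^2+t^2)^{1/2}$. We use Lemma \ref{lem:spike} and concentration. As in the proof of Theorem \ref{thm:phase}, it suffices to consider sequences of samples along which the following hold:
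\begin{itemize}
\item $\|Z\|_2,\|G\|_2\le3$, $\ \nu^2/r\to2\gamma$ and $\ip G{X_0}/r\to0$;
\item $\|P_T(pZ+tG)\|^2=(2+o(1))\,rs^2$, uniformly in $(p,t)$;
\item for $W=\theta X_0+pZ+tG$, both $r^{-1/2}\|W\|_{(r)}$ and $\sigma_r(W)$ tend to $\varrho(\theta,s)$, and $\sigma_{r+1}(W)\to2s$, uniformly for $\theta\in[\frac12,2]$ and $(p,t)$ in a fixed large ball.
\end{itemize}
Here $\varrho(\theta,s)=\theta+s^2/\theta$ for $s\le\theta$, and $\varrho(\theta,s)=2s$ otherwise.

The function $\|W\|_{(r)}^2/(2r)$ is convex in $(\theta,p,t)$. For $X\in\Pi_{\R(r)}(W)$, the vector $r^{-1}(\ip{X_0}X,\ip ZX,\ip GX)$ is a subgradient. The limit $\varrho^2/2$ is continuously differentiable, so these subgradients converge locally uniformly to its gradient \cite[Theorem 24.5]{Ro}. At $\theta=1$, with $D=X-X_0$, we obtain
\begin{equation}\label{lim}
\Big(\frac{\|D\|^2}r,\frac{\ip GD}r\Big)\to\begin{cases}\big(s^2(2+3s^2),\ 2t(1+s^2)\big),&s\le1,\\ \big(1+4s^2,\ 4t\big),&s\ge1.\end{cases}
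\end{equation}
The matrix $W$ of Lemma \ref{lem:kkt} has $\theta=1$ and $p=(1-u)\tau$. Thus $s^2=(1-u)^2\tau^2+t^2$.

\emph{Step 2: Nonexistence.} Suppose that $\rank\hat X\le r$ along a subsequence. We show that $\tau^2\le\Sigma_\gamma(s_\alpha)$.

First, $\hat X\ne X_0$ eventually. By \eqref{sub} and \eqref{proj}, every subgradient of $\Phi_\alpha$ at $X_0$ has the form $-\tau Z+N$ with $N\perp T$. If $X_0$ is optimal, one of them lies in the dual cone $\{\beta G+V:\beta\ge0,\ \|V\|\le\beta\nu\}$. Then $\|P_T(\tau Z+\beta G)\|\le\beta\nu$. This gives $\tau^2+\beta^2\le(\gamma+o(1))\beta^2$, which is impossible.

So Lemma \ref{lem:kkt} applies. From $f(\hat X)\le f(X_0)$ and $\rank D\le2r$ we get
\[
\|D\|^2\le2\tau\ip ZD\le6\tau\sqrt{2r}\,\|D\| .
\]
Hence $t=u\|D\|/\nu$ is bounded in terms of $\tau$ and $\gamma$. Pass to a subsequence on which $(u,t)$ converges.

The limit of $s$ is positive. To see this, put $E=W-X_0$ and $N=W-\hat X=E-D$. By \eqref{proj}, $X_0^\top N=-D^\top N$ and $NX_0^\top=-ND^\top$. Also $\|N\|_2=\sigma_{r+1}(W)\le\|E\|_2$. Since $X_0$ is a partial isometry, $\|P_TN\|\le\|X_0^\top N\|+\|NX_0^\top\|$. Therefore
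\[
\|P_TE\|\le(1+2\|E\|_2)\|D\| .
\]
If $s\to0$, then $u\to1$ and $\|D\|^2\ge(2-o(1))rs^2$. But $u^2\|D\|^2=t^2\nu^2\le(2\gamma+o(1))rs^2$. As $s>0$ along the sequence and $\gamma<1$, this is a contradiction.

Now let $u,t,s$ denote the limits. By \eqref{lim}, the inequality in \eqref{k2} gives $t>0$. So that inequality is an equality, and $u>0$. Next, \eqref{k1} gives $(1-u)\varrho(1,s)\ge2\alpha s$, which forces $s<1$. For $t>0$, condition \eqref{k2} is equivalent to the pair of equations
\begin{equation}\label{fin}
\frac{u\ip GD}{tr}-\frac{\nu^2}r=0,\qquad\frac{u^2\|D\|^2-t^2\nu^2}r=0 .
\end{equation}
By \eqref{lim}, their left sides converge to
\[
F_1=2u(1+s^2)-2\gamma,\qquad F_2=u^2s^2(2+3s^2)-2\gamma\big(s^2-(1-u)^2\tau^2\big).
\]
On the curve $F_1=0$ we have
\begin{equation}\label{tri}
u=\frac{\gamma}{1+s^2},\qquad F_2=2\gamma(1-u)^2\big(\tau^2-\Sigma_\gamma(s)\big).
\end{equation}
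Thus $\tau^2=\Sigma_\gamma(s)$, and the limit of \eqref{k1} reads $1+s^2-\gamma\ge2\alpha s$. Since $s<1$, this means $s\le s_\alpha$. By \eqref{mono}, $\tau^2\le\Sigma_\gamma(s_\alpha)$.

\emph{Step 3: Existence.} Let $\tau^2<\Sigma_\gamma(s_\alpha)$. Choose $s_*\in(0,s_\alpha)$ with $\Sigma_\gamma(s_*)=\tau^2$, and put $u_*=\gamma/(1+s_*^2)$. Then $F_1=F_2=0$ at $(u_*,s_*)$. The equation $F_2=0$ shows that $t^2=s^2-(1-u)^2\tau^2$ is positive there. So $(u,s)$ may be used as coordinates on a small closed disc around $(u_*,s_*)$.

On this disc, the inequality in \eqref{k1} is strict for large $n$. In particular, $X\in\Pi_{\R(r)}(W)$ is unique and continuous in $(u,s)$. The left sides of \eqref{fin} are therefore continuous, and they converge uniformly to $(F_1,F_2)$. The Jacobian of $(F_1,F_2)$ at the center is nonsingular, by $\partial_uF_1\ne0$, \eqref{tri} and \eqref{mono}. By stability of the Brouwer degree, \eqref{fin} has a solution in the disc for large $n$. Lemma \ref{lem:kkt} then gives $\rank\hat X\le r$.

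Finally, $s_1=1-\sqrt\gamma$. Substituting $\gamma=(1-s)^2$ into $\Sigma_\gamma(s)$ gives \eqref{curve}.
\end{proof}

The right side of \eqref{curve} increases from $0$ to $1$ as $s$ runs through $[0,1]$. So each noise level $\tau<1$ has one critical fraction $\gamma\in(0,1)$, and this fraction tends to $1$ as $\tau\to0$. Below it, with overwhelming probability, the nonconvex maximum likelihood problem is solved exactly by minimizing $\Phi_1$ over $\cL$.

\section{Conclusions}

We have proved an exact identity between convex minimization over a random circular cone and over a random subspace. It transfers discontinuous properties of the minimizer, such as its rank. For the least-squares \ref{P} with Gaussian constraints, it shows that $\alpha$-stationarity with $\alpha\ge1$ can certify global optimality for a number of constraints proportional to $\dim\R(r)$. It also locates the point where this certificate fails, under Assumption \ref{ass} and in the denoising model.

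Our closed formulas are limited to $r=o(n)$. For proportional rank, Theorem \ref{thm:phase} expresses the answer through $\Psi$ and $s_\pm$. We have not treated non-Gaussian constraints. We also do not determine the largest admissible step once it falls below $1$, or whether the problem remains tractable there.

\end{document}
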